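# Realizable Abstractions: A Short Proof of Near-Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical Reinforcement Learning (HRL) builds policies for a large Markov Decision Process (MDP) from options that act in its separate regions. The main theorem of Cipollone, Iocchi and Leonetti (2025) bounds the value that is lost when an abstract policy is replaced by options that realize it. We give a half-page proof of this theorem, with no auxiliary lemmas and no induction. The same argument yields a stronger bound, which is attained with equality. The theorem depends on a convention about abstract self-loops that its original statement leaves implicit. We show that it can fail without one, and we prove it under both natural choices.

## 1 Introduction

In HRL, an agent plans in a small abstract model and carries out each decision with an option in the ground MDP. This is useful only if options that are accurate in each region combine into a good global policy. Cipollone et al. (2025) formalize local accuracy as $(\alpha,\beta)$-*realizability*: an option must nearly achieve the return and the discounted exit probabilities that the abstraction predicts. Their Theorem 1 states that, if the options $\Omega$ realize an abstract policy $\bar\pi$, then

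$$
\bar V^{\bar\pi}-V^{\Omega}\;\le\;\frac{\alpha}{(1-\gamma)^2}+\frac{\beta\,|\bar{\mathcal S}|}{(1-\gamma)^2(1-\bar\gamma)}, \tag{1}
$$

at every entry of a region and from matching initial distributions. Here $\bar{\mathcal S}$ is the abstract state space, and $\gamma$ and $\bar\gamma$ are the ground and abstract discount factors.

The original proof defines two sequences of finite-horizon values, compares them by induction, and passes to the limit. It rests on three lemmas, which expand the abstract value, expand the ground value over trajectories, and compute the occupancy of the exits and of a sink state.

We proceed differently. We lower the abstract value function by the least constant $c$ that puts it below the ground values, and we truncate it at zero. The result is a nonnegative lower bound that depends only on abstract states, so the one-sided realizability constraints apply to it directly. Following a single option then gives a linear inequality for $c$. The first two lemmas reduce to one observation about exit times. The third lemma, the two sequences and the induction are not needed.

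**Summary of contributions.** Our main contribution is this proof (Theorem 1 and Appendix A). It gives a sharp bound (Proposition 3) and the near-optimality of realizations (Corollary 2). Proposition 4 shows why a convention on self-loops is necessary. As a supplement, we give a short proof of an amended form of the sample complexity result of the same paper (Theorem 5).

### Related work

**Simulation lemmas.** Bounding a value error in terms of itself is the standard route to the simulation lemma of Kearns and Singh (2002). Abel et al. (2020) prove bounds of this type for $\phi$-relative options. Lobel and Parr (2024) make them tight by tracking the overlap of two state distributions over time. Our bound has the same form as theirs, and our extremal example adapts theirs. These results compare models on one state space, with one discount factor and two-sided errors. Here, the truncation produces the tight form without tracking any distribution.

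**State-action abstractions.** Splitting a return at the end of an option is due to Sutton et al. (1999). Lower bounds that are constant on a region appear in Jothimurugan et al. (2021), and lower bounds indexed by pairs of abstract states appear in Cipollone et al. (2023). We borrow the word "committed" from Eberhard et al. (2026). We know of no earlier proof of (1) other than the original.

**HRL theory.** Jonsson et al. (2026) give PAC guarantees for a different, finite-horizon model of hierarchy. Our Theorem 5 follows Cipollone et al. (2025) in using the escape argument of Strehl et al. (2009). It combines this argument with a telescoping sum, as in Kakade and Langford (2002).

## 2 Preliminaries

The setting is that of Cipollone et al. (2025), with lighter notation.

**Decision processes.** The ground MDP is $\mathbf M=\langle\mathcal S,\mathcal A,T,R,\gamma\rangle$, with initial distribution $\mu$. Its state and action spaces may be infinite, and in the continuous case $T$ and $\mu$ are densities. An *abstraction* consists of a surjection $\phi:\mathcal S\to\bar{\mathcal S}$ and a finite second-order MDP $\bar{\mathbf M}=\langle\bar{\mathcal S},\bar{\mathcal A},\bar T,\bar R,\bar\gamma\rangle$, with initial distribution $\bar\mu$.

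We write $p,x,y$ for abstract states. The transitions $\bar T(y\mid px,a)$ and rewards $\bar R(px,a)$ depend on the previous state $p$ and the current state $x$. All rewards lie in $[0,1]$, and $0<\bar\gamma\le\gamma<1$. Hence ground values are nonnegative, and abstract values lie in $[0,H]$, where $H:=1/(1-\bar\gamma)$.

**Blocks and entries.** The *block* of $x$ is $\phi^{-1}(x)$. A dummy state $\star$ precedes the first step, forms its own block, and is never revisited. A *pair* is any $px$ with $p\ne x$ and $x\neq\star$. Its set of *entries* $\mathcal E_{px}$ contains the states of block $x$ that can be reached in one step from block $p$. In particular, $\mathcal E_{\star x}$ contains the possible initial states in block $x$. The *exits* of $x$ are the states in $\bigcup_{y\neq x}\mathcal E_{xy}$. The initial distributions *match* if $\bar\mu(x)=\mu(\phi^{-1}(x))$ for all $x$.

**Options.** An option for the pair $px$ starts when block $x$ is entered from block $p$, and follows a stationary policy until the block is left. A *policy of options* $\Omega$ has one option for each pair. For $s\in\mathcal E_{px}$, we write $V^\Omega(p,s)$ for its value on arriving at $s$ from block $p$. Values from the initial distributions carry the subscript $\mu$ or $\bar\mu$.

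**Block occupancies.** The *block MDP* of $x$ agrees with $\mathbf M$ inside the block. From each exit it moves to an absorbing sink, and it pays no reward outside the block. The value of an option $o$ in this MDP is $V^o_x(s)$. Its *block occupancy*, computed in the same MDP, is

$$
h^o_x(y\mid s):=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P\big(\phi(s_t)=y\mid s_0=s,\,o\big).
$$

## 3 Realizable Abstractions

An abstraction sets two targets for each option: a return inside the block, and an occupancy for each of the other blocks. Suppose that the abstract process takes action $a$ on entering $x$ from $p$, and then action $a'$ for as long as it stays in $x$. For $y\neq x$, the targets are

$$
\begin{aligned}
\tilde V_{px}&:=\bar R(px,a)+\kappa\,\bar R(xx,a'),\\
\tilde h_{px}(y)&:=(1-\gamma)\,\bar\gamma\,\big(\bar T(y\mid px,a)+\kappa\,\bar T(y\mid xx,a')\big),
\end{aligned}
\qquad
\kappa:=\frac{\bar\gamma\,\bar T(x\mid px,a)}{1-\bar\gamma\,\bar T(x\mid xx,a')}. \tag{2}
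$$

**Self-loops.** An abstract policy $\bar\pi:\bar{\mathcal S}^2\to\bar{\mathcal A}$ selects $a=\bar\pi(px)$. There are two natural ways to choose $a'$.

- Under the *committed* convention, $a'=a$. Then (2) gives the targets as Cipollone et al. (2025) define them. We write $\tilde V_{pxa}$ and $\tilde h_{pxa}$ to display the action.
- Under the *Markov* convention, $a'=\bar\pi(xx)$. Then (2) gives the quantities that their proof uses as targets.

We allow either convention, provided that the targets and the value $\bar V^{\bar\pi}$ refer to the same one. The two agree when $\bar\pi$ depends only on the current state, or when $\bar{\mathbf M}$ has no self-loops.

**Definition 1.** Let $\alpha,\beta\ge0$. An option $o$ for $px$ is an *$(\alpha,\beta)$-realization* of the targets (2) if, for all $s\in\mathcal E_{px}$ and $y\ne x$,

$$
(1-\gamma)\big(\tilde V_{px}-V^o_x(s)\big)\le\alpha,
\qquad
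\tilde h_{px}(y)-h^o_x(y\mid s)\le\beta. \tag{3}
$$

A policy of options is an $(\alpha,\beta)$-realization of $\bar\pi$ if this holds for the targets of $\bar\pi$ at every pair. An abstraction is *$(\alpha,\beta)$-realizable* if the committed targets of every tuple $(px,a)$ have such a realization.

Let $m$ be the largest number of nonzero coordinates in a target $\tilde h_{px}$ of $\bar\pi$. Thus $m\le|\bar{\mathcal S}|-1$. The following is our main result, proved in Appendix A.

**Theorem 1.** *Let $\Omega$ be an $(\alpha,\beta)$-realization of an abstract policy $\bar\pi$. For every pair $px$ and every $s\in\mathcal E_{px}$,*

$$
\bar V^{\bar\pi}(px)-V^\Omega(p,s)\;\le\;L:=\frac{\alpha+m\beta/(1-\bar\gamma)}{(1-\gamma)(1-\bar\gamma)+m\beta}. \tag{4}
$$

*If the initial distributions match, then also $\bar V^{\bar\pi}_{\bar\mu}-V^\Omega_\mu\le L$.*

The denominator of $L$ is at least $(1-\gamma)^2$, so (4) implies (1). It also improves on (1). One factor of the ground horizon $1/(1-\gamma)$ becomes the shorter abstract horizon, and the number of blocks becomes the number of successors of a block.

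**Near-optimality.** To compare $\Omega$ with the best ground policy, the abstraction must not underestimate what options can do. The next definition and corollary use the committed convention.

**Definition 2.** An abstraction is *admissible* if, for every pair $px$ and every option $o$ for it, some action $a$ satisfies $\tilde V_{pxa}\ge V^o_x(s)$ and $\tilde h_{pxa}(y)\ge h^o_x(y\mid s)$ for all $s\in\mathcal E_{px}$ and $y\ne x$.

**Corollary 2.** *If the abstraction is admissible and the initial distributions match, then $V^*_\mu\le\max_{\bar\pi}\bar V^{\bar\pi}_{\bar\mu}$. Hence every $(\alpha,\beta)$-realization $\Omega$ of a maximizing policy satisfies $V^*_\mu-V^\Omega_\mu\le L$.*

**Limits of the result.** The bound (4) cannot be lowered, and the two conventions cannot be mixed.

**Proposition 3.** *For all parameters with $m\ge1$, $\alpha\le1-\gamma$ and $m\beta\le\bar\gamma(1-\gamma)$, some instance attains equality in (4).*

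**Proposition 4.** *If the targets are committed but $\bar V^{\bar\pi}$ is the Markov value, then (1) can fail, even for an admissible and $(0,0)$-realizable abstraction.*

Read literally, the original statement permits this mixture, and its proof identifies the two kinds of targets. Theorem 1 covers that statement unchanged whenever the conventions agree, and it covers every abstract policy under either consistent reading.

## 4 Sample complexity of RARL

This section is not needed for Theorem 1. It concerns RARL, the learning algorithm of Cipollone et al. (2025), under the committed convention.

For a distribution $\nu$ on $\mathcal E_{px}$, let $V^o_\nu$ and $h^o_\nu(y)$ be the averages of $V^o_x(s)$ and $h^o_x(y\mid s)$ over $s\sim\nu$. A realization *from $\nu$* satisfies (3) for these averages. Given learning tolerances $\zeta,\eta\ge0$, put $\alpha':=\alpha+(1-\gamma)\zeta$ and $\beta':=\beta+(1-\gamma)\eta$.

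**The algorithm.** In episode $t$, RARL holds a model $\bar{\mathbf M}_t$, an $\varepsilon/(1-\gamma)$-optimal policy $\bar\pi_t$ for it, and a table of options that is initially empty. It starts from $\mu$ and executes the stored options selected by $\bar\pi_t$. If a selected tuple $(px,a)$ has no option, the episode *escapes*. The learner of that tuple then receives one rollout, and the remaining actions are arbitrary.

When a learner returns an option $o$ and its value $V^o_\nu$, RARL stores $o$ and sets

$$
v:=\min\{V^o_\nu+\alpha'/(1-\gamma),\ 1/(1-\gamma)\}.
$$

If $\tilde V_{pxa}>v$, it brings this target down to $v$ by lowering $\bar R(px,a)$ and, once that is zero, $\bar R(xx,a)$. For each $p'\notin\{p,x\}$, it then raises $\bar R(p'x,a)$ until $\tilde V_{p'xa}$ regains its previous value or the reward reaches $1$.

Given the earlier episodes, let $\nu_{t,px}$ be the distribution of the states where the stored option for $px$ starts in episode $t$, before any escape. A start at time $i$ has weight $\gamma^i$.

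**Assumption 1 (learners).** With probability at least $1-\delta/2$, every learner needs at most $f$ rollouts and returns $o$ and $V^o_\nu$, for some $\nu$, with two properties. First, $\tilde h_{pxa}(y)-h^o_\nu(y)\le\beta'$ for all $y\ne x$. Second, $V^o_\nu\ge V^{o'}_\nu-\zeta$ for every option $o'$ that meets these constraints with $\beta$ in place of $\beta'$.

**Assumption 2 (optimism).** The initial distributions match. Some admissible $(\alpha,\beta)$-realizable model $\bar{\mathbf M}^*$ differs from $\bar{\mathbf M}_1$ only in its rewards, and its targets $\tilde V^*_{pxa}$ are at most those of $\bar{\mathbf M}_1$.

**Assumption 3 (persistence).** Suppose that an option is an $(\alpha',\beta')$-realization from $\nu$ of its targets, as they stand after the update that stores it. Then it is also an $(\alpha',\beta')$-realization of those targets from $\nu_{t,px}$, in each later episode $t$ that uses it with positive probability.

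**Theorem 5.** *Let $\varepsilon>0$ and $0<\delta<1$, and let $\pi_t$ be the ground policy of episode $t$. Under Assumptions 1–3, with probability at least $1-\delta$,*

$$
V^*_\mu-V^{\pi_t}_\mu\le\frac{\alpha'(1-\bar\gamma)+\beta'|\bar{\mathcal S}|}{(1-\gamma)^2(1-\bar\gamma)}+\frac{2\varepsilon}{1-\gamma}
$$

*in all but at most $\frac2\varepsilon\big(|\bar{\mathcal S}|^2|\bar{\mathcal A}|\,f+\log\frac2\delta\big)$ episodes.*

The leading term of this count is smaller than the original one by a factor $|\bar{\mathcal S}|^2$. However, this is an amended statement, and we do not claim the printed one. Besides the convention on self-loops, it differs in three ways:

- It has $\alpha',\beta'$ in place of $\alpha,\beta$. Some such change is necessary, since a $\zeta$-suboptimal option may be stored and used forever.
- Entry distributions are discounted.
- Persistence refers to the updated model, rather than to $\bar{\mathbf M}^*$.

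## 5 Conclusion

The value bound for Realizable Abstractions follows from testing one option against a shifted and truncated abstract value function. The same test gives the exact worst-case loss, and shows that errors accumulate over the abstract horizon. We leave open whether the sharper constant extends to realizations from distributions, where the constraints hold only on average.

## References

D. Abel, N. Umbanhowar, K. Khetarpal, D. Arumugam, D. Precup, and M. Littman. Value preserving state-action abstractions. *AISTATS*, 2020.

R. Cipollone, G. De Giacomo, M. Favorito, L. Iocchi, and F. Patrizi. Exploiting multiple abstractions in episodic RL via reward shaping. *AAAI*, 2023.

R. Cipollone, L. Iocchi, and M. Leonetti. Realizable abstractions: Near-optimal hierarchical reinforcement learning. arXiv:2512.04958, 2025.

O. Eberhard, C. Vernade, and M. Muehlebach. Commit to the bit: Reactive reinforcement learning done right. arXiv:2605.28276, 2026.

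A. Jonsson, E. Kaufmann, G. Tedeschi, and L. Steccanella. Sample efficient hierarchical reinforcement learning via best policy identification. arXiv:2607.29294, 2026.

K. Jothimurugan, O. Bastani, and R. Alur. Abstract value iteration for hierarchical reinforcement learning. *AISTATS*, 2021.

S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 49, 2002.

S. Lobel and R. Parr. An optimal tightness bound for the simulation lemma. *Reinforcement Learning Conference*, 2024. arXiv:2406.16249.

A. Strehl, L. Li, and M. Littman. Reinforcement learning in finite MDPs: PAC analysis. *JMLR*, 10, 2009.

R. Sutton, D. Precup, and S. Singh. Between MDPs and semi-MDPs: A framework for temporal abstraction in reinforcement learning. *Artificial Intelligence*, 112, 1999.

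J. Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

# Appendices

## A Value of realizations

**Theorem 1 (restated).** *If $\Omega$ is an $(\alpha,\beta)$-realization of $\bar\pi$, then $\bar V^{\bar\pi}-V^\Omega\le L$ at every entry and from matching initial distributions.*

*Proof.* Write $\bar V:=\bar V^{\bar\pi}$, $A:=\alpha/(1-\gamma)$ and $B:=m\beta/(1-\gamma)$. Consider any entry $s\in\mathcal E_{px}$, with option $o\in\Omega$. For $y\ne x$, put $P(y):=h^o_x(y\mid s)/(1-\gamma)$ and $\bar P(y):=\tilde h_{px}(y)/(1-\gamma)$.

At each level, let $\tau\ge1$ be the time at which the process leaves $x$. Terms with $\tau=\infty$ count as zero. The block MDP is at an exit only at time $\tau$. Thus $P(y)=\mathbb E[\gamma^\tau\,\mathbb I(\phi(s_\tau)=y)]$, and $V^o_x(s)$ is the expected discounted return before $\tau$. In the abstraction, a geometric series gives $\kappa=\sum_{t\ge1}\bar\gamma^t\,\mathbb P(\tau>t)$. By (2), $\bar P(y)$ and $\tilde V_{px}$ therefore have the same two meanings, with discount $\bar\gamma$. In particular, $\sum_y\bar P(y)\le\bar\gamma$. Splitting each return at $\tau$ gives

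$$
V^\Omega(p,s)=V^o_x(s)+\mathbb E\big[\gamma^\tau V^\Omega(x,s_\tau)\big],
\qquad
\bar V(px)=\tilde V_{px}+\sum_y\bar P(y)\,\bar V(xy). \tag{5}
$$

Let $c\in[0,H]$ be the least number such that $V^\Omega\ge\bar V-c$ at all entries, and let $u:=\max\{\bar V-c,\,0\}$. Then $0\le u\le H-c$. Since $V^\Omega\ge0$, we also have $V^\Omega\ge u$ at all entries, including $s_\tau$. Hence

$$
\begin{aligned}
V^\Omega(p,s)
&\ge V^o_x(s)+\sum_yP(y)\,u(xy) &&\text{by (5)}\\
&\ge \tilde V_{px}+\sum_y\bar P(y)\,u(xy)-A-B(H-c) &&\text{by (3)}\\
&\ge \bar V(px)-\bar\gamma c-A-B(H-c) &&\text{by } u\ge\bar V-c \text{ and (5).}
\end{aligned}
$$

The second line uses that $\bar P(y)>P(y)$ for at most $m$ blocks $y$. The entry was arbitrary, so the minimality of $c$ gives $c\le\bar\gamma c+A+B(H-c)$. That is,

$$
c\le\frac{A+BH}{1-\bar\gamma+B}=L.
$$

For matching initial distributions, take $p=\star$ and average over $s\sim\mu$. ∎

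*Remark.* The proof of (4) does not use $\bar\gamma\le\gamma$, and (1) also holds without it. In the first line of the chain, use $u\ge\bar V-c$ and $\sum_yP(y)\le\gamma$, and only then apply (3). This gives $c\le\gamma c+A+BH$, which implies (1).

## B Further properties of Realizable Abstractions

*Proof of Corollary 2.* Restricting a stationary ground policy to the blocks gives a policy of options $\Omega$. At each pair, let $\bar\pi$ select an action supplied by Definition 2. Let $c\ge0$ be the least number such that $V^\Omega\le\bar V+c$ at all entries. In the notation of Appendix A, (5) and admissibility give

$$
V^\Omega(p,s)\le V^o_x(s)+\sum_yP(y)\big(\bar V(xy)+c\big)\le\tilde V_{px}+\sum_y\bar P(y)\big(\bar V(xy)+c\big)\le\bar V(px)+\bar\gamma c.
$$

So $c\le\bar\gamma c$, and $c=0$. Averaging over $\mu$ and optimizing the ground policy proves the first claim. Theorem 1 then gives the second. ∎

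*Proof of Proposition 3.* With $A$ and $B$ as above, the hypotheses say that $A\le1$ and $B\le\bar\gamma$. Each level has a single action. The abstraction has states $0,\dots,m$ besides $\star$. It always pays $1$, and it moves uniformly to one of the other $m$ states. Thus $\bar V=H$, $\tilde V_{px}=1$ and $\bar P(y)=\bar\gamma/m$.

Block $x$ contains two ground states, $e_x$ and $z_x$. The state $z_x$ is absorbing and pays $0$. The state $e_x$ pays $1-A$, moves to each other $e_y$ with probability $(\bar\gamma-B)/(m\gamma)$, and otherwise moves to $z_x$. The two processes start at $0$ and $e_0$.

The only entries are the states $e_x$, and both constraints in (3) hold there with equality. Their common value satisfies $V=1-A+(\bar\gamma-B)V$. The loss is therefore

$$
H-\frac{1-A}{1-\bar\gamma+B}=L. \qquad ∎
$$

*Proof of Proposition 4.* Let $\gamma=\bar\gamma=1/2$. Besides $\star$, there is one ground state, which forms a block $x$. Two ground actions pay $1/2$ and $3/4$, so repeating them has value $1$ and $3/2$. Two abstract actions $a,b$ have rewards

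$$
\bar R(\star x,a)=1,\qquad \bar R(xx,a)=0,\qquad \bar R(\star x,b)=\bar R(xx,b)=3/4.
$$

Here $\kappa=1$, so the committed targets are $1$ and $3/2$. The abstraction is thus admissible and $(0,0)$-realizable, and the right side of (1) is zero. The policy with $\bar\pi(\star x)=a$ and $\bar\pi(xx)=b$ has Markov value $7/4$, but no ground policy has value above $3/2$. ∎

## C Sample complexity of RARL

*Proof of Theorem 5.* The first two steps concern runs in which the event of Assumption 1 holds.

*Optimism is preserved.* We claim that the targets never increase and never fall below those of $\bar{\mathbf M}^*$. Consider an update at $(px,a)$. A realization of this tuple in $\bar{\mathbf M}^*$ is a valid choice of $o'$ in Assumption 1. Hence $V^o_\nu\ge\tilde V^*_{pxa}-\alpha'/(1-\gamma)$, and so $v\ge\tilde V^*_{pxa}$.

Other targets can change only if $\bar R(xx,a)$ is lowered, say to $\rho$. In that case $\kappa>0$ and

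$$
\kappa\rho=v\ge\tilde V^*_{pxa}\ge\kappa\,\bar R^*(xx,a).
$$

The new target of $(p'x,a)$ is the minimum of its old target and $1+\kappa'\rho$, where $\kappa'$ is its coefficient in (2). Both are at least $\tilde V^*_{p'xa}$. This proves the claim, so every $\bar{\mathbf M}_t$ is admissible.

After the update, we also have $\tilde V_{pxa}\le v$, so $o$ is an $(\alpha',\beta')$-realization from $\nu$. By Assumption 3 and the claim, it remains one from $\nu_{t,px}$ in each later model $\bar{\mathbf M}_t$.

*The loss in one episode.* Fix the history before episode $t$. Let $q_t$ be the conditional probability of escape, and let $\bar V$ be the value of $\bar\pi_t$ in $\bar{\mathbf M}_t$. Let $\tau_0=0,\tau_1,\dots$ be the times at which blocks are entered, and let $Z_k$ be the pair at time $\tau_k$. Let $N$ be the index at which the episode escapes, with $N=\infty$ if it never does. Define

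$$
W_k:=\gamma^{\tau_k}\bar V(Z_k),\qquad w(px):=\mathbb E\sum_{k<N}\gamma^{\tau_k}\,\mathbb I(Z_k=px),
$$

where terms with an infinite time or index are zero. Since $\tau_k\ge k$, we have $W_k\le\gamma^kH$ and $\sum_{px}w(px)\le1/(1-\gamma)$.

Take expectations in $W_0=\sum_{k<N}(W_k-W_{k+1})+W_N$, conditioning the $k$-th term on the trajectory up to $\tau_k$. With $o$ the option used at $px$ and $\nu=\nu_{t,px}$, this gives

$$
\bar V_{\bar\mu}\le\sum_{px:\,w(px)>0}w(px)\Big(\bar V(px)-\sum_{y\ne x}\frac{h^o_\nu(y)}{1-\gamma}\,\bar V(xy)\Big)+Hq_t.
$$

By (5) and realizability from $\nu$, each bracket is at most $V^o_\nu+\Delta$, where $\Delta:=(\alpha'+\beta'|\bar{\mathcal S}|H)/(1-\gamma)$. The sum $\sum w(px)V^o_\nu$ is the expected return before the escape, which is at most $V^{\pi_t}_\mu$. Corollary 2 and the accuracy of $\bar\pi_t$ now give

$$
V^*_\mu\le\bar V_{\bar\mu}+\frac{\varepsilon}{1-\gamma}\le V^{\pi_t}_\mu+\frac{\Delta+q_t+\varepsilon}{1-\gamma}.
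$$

This is the required bound whenever $q_t\le\varepsilon$.

*Counting escapes.* Let $X_t$ indicate an escape in episode $t$. Given the past, $e^{-X_t}$ has mean $1-(1-e^{-1})q_t\le e^{-q_t/2}$. Therefore $\exp\sum_{t\le n}(q_t/2-X_t)$ is a nonnegative supermartingale that starts at $1$. By the inequality of Ville (1939), such a process ever reaches a level $\lambda$ with probability at most $1/\lambda$. So, with probability at least $1-\delta/2$,

$$
\sum_tq_t\le2\Big(\sum_tX_t+\log\frac2\delta\Big).
$$

Each escape gives a rollout to a learner that has not yet returned. On the event of Assumption 1, this implies $\sum_tX_t\le|\bar{\mathcal S}|^2|\bar{\mathcal A}|f$. At most $\sum_tq_t/\varepsilon$ episodes have $q_t>\varepsilon$, and a union bound over the two events completes the proof. ∎
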